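# Minimax-optimal e-values for maximum entropy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of an e-variable is the expected log-evidence it loses to an oracle who knows the true alternative. We determine the smallest achievable worst-case regret when the null is a canonical maximum entropy model on a finite space. For nested models with $d_0<d_1$ integer-valued constraints and a compact convex set of alternatives, it equals $\frac{d_1-d_0}{2}\log\frac{m}{2\pi e}+\log V+o(1)$ at sample size $m$, with $V$ explicit. A microcanonical e-variable built on a corrected Jeffreys prior attains this value. For arbitrary alternatives, we give a closed-form *mesocanonical* e-variable that is growth-optimal up to an explicit constant at every sample size. It reduces the minimax problem to a coding problem and, under a moment condition, to a covering number. We then treat contingency tables over their whole parameter space. The minimax regret of the $2\times2$ table is $\frac12\log m+\log\log m-\log(2e\sqrt\pi)+o(1)$. For $2\times k$ tables we find it up to $o(1)$ for fixed $k$, and up to an absolute constant for all $k\ge3$ and $m$. For $\ell\ge2$ tables with a common odds ratio it is $\frac{\ell+1}{4}\log m+O(1)$, although only one parameter is tested, and every microcanonical e-variable has worst-case regret at least $\frac{\ell}{2}\log m$.

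## I. Introduction

E-values measure evidence in a way that remains valid when studies are combined or continued [2, 3]. Against a known alternative, the natural choice is the growth-rate optimal (GRO) e-variable. When the alternative is unknown, one would like to lose as little as possible relative to this oracle choice, whichever alternative is true. This is the minimax regret, or REGROW, criterion of [2].

Giuffrida, Garlaschelli and Grünwald [1] proposed this criterion as the ideal for tests between maximum entropy models (MEMs), and noted that its solution generally cannot be computed. They suggested placing a universal distribution on the alternative and conditioning on the null constraints, which they call the *microcanonical approximation*. They gave evidence that the resulting regret is $\frac{d_1-d_0}{2}\log m+O(1)$ away from the boundary of the parameter space. They also observed numerically that Jeffreys' prior misses this rate in $2\times2$ tables. This leaves open what the minimax regret is, which prior attains it, and whether conditioning costs anything.

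We answer these questions. Away from the boundary, conditioning is asymptotically free, and the optimal prior is Jeffreys' prior times an explicit factor. On the whole parameter space, both the dimension count and the microcanonical approximation can be wrong by a multiple of $\log m$. Conditioning on the constraints only to their statistical precision removes the second defect for every MEM.

For a simple null, minimax regret is minimax redundancy, whose asymptotics are due to Clarke and Barron [4] and, boundary included, to Xie and Barron [5]. For composite nulls, the solutions known to us concern group-invariant problems [6, 7] and bounded means [8]. For $2\times2$ tables, priors and constructions have been compared numerically [9, 10]. The closest asymptotic work is [11, 12], which expands the e-power of GRO and conditional e-variables when the null and alternative covariances are ordered. We use the local Gaussian prior of [11] and the pseudo approximation of [1]. The mesocanonical construction extends a theorem of Vovk [13, Theorem 18] from the Bernoulli model to all MEMs on finite spaces. Metric entropy bounds for ordinary redundancy appear in [14], and reference priors conditional on a statistic in [15].

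Section II defines the problem, Section III gives the general results, and Section IV treats contingency tables. Complete proofs are in the Supplementary Materials.

## II. Introduction to minimax regret

Let $\mathcal X$ be finite, and let $c_0:\mathcal X\to\mathbb R^{d_0}$, $d_0\ge1$, have a range $\mathcal C_0$ that affinely spans $\mathbb R^{d_0}$. The canonical null $\mathcal M_0$ consists of the distributions $P(x)\propto e^{-\theta\cdot c_0(x)}$, $\theta\in\mathbb R^{d_0}$. We write $P_{\mu_0}$ for its member with mean $\mu_0$, $\mathtt M_0$ for the open set of means, and $\overline{\mathcal M}_0$ for the closure of the model.

The sample is $y=(x_1,\dots,x_m)$, its sufficient statistic is $s=\sum_i c_0(x_i)$, and $\Omega(s)$ counts the samples with statistic $s$. A distribution on $\mathcal X$ and its i.i.d. extension share a symbol. The Kullback–Leibler divergence is $D$ for one observation and $D_m$ for the sample. The Hellinger distance is $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Logarithms are natural.

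For a distribution $Q$ on $\mathcal X$, let $\Pi Q\in\overline{\mathcal M}_0$ be the maximum entropy distribution with the same mean of $c_0$. Applying $\Pi$ to the empirical distribution gives the maximum likelihood fit $\hat P_0$, which satisfies [17]

$$P(y)=\hat P_0(y)\,e^{-mD(\hat P_0\|P)}\qquad(P\in\mathcal M_0).\tag{1}$$

An *e-variable* is a statistic $S\ge0$ with $\mathbb E_PS\le1$ for all $P\in\mathcal M_0$. It is *microcanonical* if its average over each level set of $s$ is at most one. Given a distribution $\bar P_1$ on $\mathcal X^m$, called the numerator, the microcanonical approximation is

$$S_{\rm mic}(y)=\Omega(s)\,\bar P_1(y)/\bar P_1(s).$$

Let $P_0^v$ be the Bayes mixture of the null under a prior $v$. By Jensen's inequality, every e-variable satisfies

$$\mathbb E_{\bar P_1}\log S\le\mathbb E_{\bar P_1}\log(\bar P_1/P_0^v).\tag{2}$$

The oracle e-power is $G(Q)=\sup_S\mathbb E_Q\log S$, the supremum being over e-variables. For a set $\mathcal Q$ of alternatives, the regret and minimax regret are

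$$\mathrm{REG}(Q;S)=G(Q)-\mathbb E_Q\log S,\qquad \mathrm{MMR}_m(\mathcal Q)=\inf_S\,\sup_{Q\in\mathcal Q}\mathrm{REG}(Q;S).$$

Restricting the infimum to microcanonical e-variables, with the same benchmark $G$, defines $\mathrm{MMR}^{\rm mic}_m\ge\mathrm{MMR}_m$. We also write $\mathrm{REG}(Q;T)$ for statistics $T$ that are not e-variables.

## III. Application to maximum entropy models

### A. Microcanonical test

Let the alternative $\mathcal M_1$ be the canonical MEM with constraints $c_1=(c_0,c')$, whose range affinely spans $\mathbb R^{d_1}$, $d_1>d_0$. Its members are $Q_\mu$, indexed by their means $\mu=(\mu_0,\nu)\in\mathtt M_1$. In this subsection $\mathcal C_0\subset\mathbb Z^{d_0}$, and the differences of its elements generate $\mathbb Z^{d_0}$. An affine change of coordinates achieves this for any rational-valued constraints.

Put $\Sigma_0=\mathrm{Cov}_{P_{\mu_0}}(c_0)$ and $\Sigma_1=\mathrm{Cov}_{Q_\mu}(c_1)$, and let $\lambda_1,\dots,\lambda_{d_0}$ be the eigenvalues of $\Sigma_0^{-1}\mathrm{Cov}_{Q_\mu}(c_0)$. Define

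$$\rho(\mu)=\sqrt{\frac{\det\Sigma_0}{\det\Sigma_1}}\;\prod_{i=1}^{d_0}h(\lambda_i),\qquad h(\lambda)=\begin{cases}e^{(\lambda-1)/2},&\lambda\le1,\\ \sqrt\lambda,&\lambda>1,\end{cases}$$

$$V(K)=\sup_{\mu_0}\int_{\{\nu:\,(\mu_0,\nu)\in K\}}\rho(\mu_0,\nu)\,d\nu .$$

**Theorem 1.**

*(i) Let $w$ be a continuous prior density with compact support in $\mathtt M_1$, and let $w_0$ be its $\mu_0$-marginal. With the Bayes mixture $P_1^w$ as numerator, uniformly on compact subsets of $\{w>0\}$,*

$$\mathrm{REG}(Q_\mu;S_{\rm mic})=\frac{d_1-d_0}{2}\log\frac{m}{2\pi e}+\log\frac{\rho(\mu)\,w_0(\mu_0)}{w(\mu)}+o(1).$$

*(ii) Let $K\subset\mathtt M_1$ be compact and convex with nonempty interior. Then $\mathrm{MMR}_m(K)$ and $\mathrm{MMR}_m^{\rm mic}(K)$ both equal*

$$\frac{d_1-d_0}{2}\log\frac{m}{2\pi e}+\log V(K)+o(1).$$

*This value is attained by $S_{\rm mic}$ with priors that are proportional to $\rho$ on $K$ and whose supports shrink slowly to $K$.*

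Only the conditional prior of $\nu$ given $\mu_0$ matters. Since Jeffreys' density is proportional to $(\det\Sigma_1)^{-1/2}$, an optimal prior is Jeffreys' prior multiplied by $\prod_ih(\lambda_i)$. The Fisher volume of the model, which appears in the Clarke–Barron formula, is replaced by the largest weighted volume of a slice of constant $\mu_0$.

#### Example A

Take two groups of $m$ binary observations, with success probabilities $p_1,p_2$ and average $\bar p$. The null constrains the total number of ones. Here $\lambda=1-\phi^2$, where $\phi^2=(p_1-p_2)^2/[4\bar p(1-\bar p)]$ is Pearson's mean square contingency. An optimal prior on $K$ is therefore

$$w(p_1,p_2)\propto\frac{e^{-\phi^2/2}}{\sqrt{p_1(1-p_1)\,p_2(1-p_2)}}.$$

### B. Canonical test

We now drop the lattice assumption and all assumptions on the alternative. Let $N=|\mathcal C_0|$. Label each $P\in\overline{\mathcal M}_0$ by the integer vector

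$$j(P)=\Big(\big\lfloor\sqrt{Nm\,P(c_0=c)}\big\rfloor\Big)_{c\in\mathcal C_0},$$

and put $J(y)=j(\hat P_0)$. We call the level sets of $J$ *cells*. The *mesocanonical approximation* is

$$S_{\rm mes}(y)=\frac{\bar P_1(y\mid J)}{A\,\hat P_0(y)},\qquad A=6\,(d_0+1)!\,(4N^{3/2})^{d_0+1},$$

with value zero on cells of zero mass. It lies between universal inference [16], which conditions on nothing, and $S_{\rm mic}$, which conditions on the exact value of $s$. Set

$$\kappa=7+\tfrac52(d_0+1)\log(3N).$$

**Theorem 2.** *The following hold for every $m\ge1$.*

*(i) For every distribution $\bar P_1$ on $\mathcal X^m$, $S_{\rm mes}$ is an e-variable and $\mathbb E_{\bar P_1}\log S_{\rm mes}\ge G(\bar P_1)-\kappa$.*

*(ii) For every nonempty set $\mathcal Q$ of distributions on $\mathcal X^m$,*

$$\Big|\mathrm{MMR}_m(\mathcal Q)-\inf_{\bar P_1}\sup_{Q\in\mathcal Q}\mathbb E_Q\log\frac{Q(y\mid J)}{\bar P_1(y\mid J)}\Big|\le\kappa,$$

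*where $\bar P_1$ ranges over numerators that charge every cell. Restricting to mesocanonical e-variables raises the minimax regret by at most $2\kappa$.*

Part (i) solves the canonical GRO problem in closed form, up to a loss that depends on neither the alternative nor the sample size. Part (ii) identifies minimax regret, up to $\kappa$, with the minimax redundancy of coding the sample for a receiver who knows its cell.

For i.i.d. alternatives, this redundancy counts the distinguishable alternatives that share a null fit. For $P\in\overline{\mathcal M}_0$, define the *tube*

$$\{Q\in\mathcal Q:\ d_H(\Pi Q,P)\le m^{-1/2}\}.$$

Let $\mathcal N_m(\mathcal Q)$ be the maximum over $P$ of the number of Hellinger balls of radius $m^{-1/2}$ needed to cover the tube.

**Theorem 3.** *Let $\mathcal Q$ be any nonempty set of distributions on $\mathcal X$ such that $m\,\mathbb E_Q\,d_H^2(\hat P_0,\Pi Q)\le L$ for all $Q\in\mathcal Q$. Then*

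$$|\mathrm{MMR}_m(\mathcal Q)-\log\mathcal N_m(\mathcal Q)|\le C(|\mathcal X|,L).$$

*If $\Pi$ is Lipschitz for $d_H$, the hypothesis holds with $L$ independent of $m$ and $\mathcal Q$.*

#### Example B (continued from Example A)

In the $2\times2$ table, the $2m+1$ values of $s$ are merged into $O(\sqrt m)$ cells. Under the alternative $(p_1,p_2)=(0,1)$ the sample is deterministic, and the GRO e-value is $4^m$. The mesocanonical e-value is $4^m/A$. No microcanonical e-value can exceed $\binom{2m}{m}\le4^m/\sqrt{\pi m}$.

## IV. Application to contingency tables and related models

Consider $k$ groups of $m$ binary observations, so that $\mathcal X=\{0,1\}^k$ and $c_0$ counts the ones. The alternative is the entire model of success probabilities $p=(p_1,\dots,p_k)$, with no region excluded. Write $\bar p$ for their average and

$$\phi^2(p)=\frac{\sum_i(p_i-\bar p)^2}{k\bar p(1-\bar p)}.$$

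### A. $2\times2$ contingency tables

For $k=2$, the integral of $\rho$ over the slice $\bar p=1/2$ diverges logarithmically. This changes the order of the second term.

**Theorem 4.** *For the $2\times2$ table, $\mathrm{MMR}_m$ and $\mathrm{MMR}_m^{\rm mic}$ both equal*

$$\tfrac12\log m+\log\log m-\log(2e\sqrt\pi)+o(1).$$

The divergent slice is the counter-diagonal on which excess regret was observed in [1]. No choice of prior, and no other e-variable, achieves $\frac12\log m+O(1)$ on the whole square.

### B. $2\times k$ contingency tables

Let $R_m=\min_{\bar P}\max_{p}D_m(\mathrm{Ber}(p)\|\bar P)$ be the minimax redundancy of $m$ Bernoulli trials, and let $P^*$ attain it.

**Theorem 5.**

*(i) For fixed $k\ge3$, $\mathrm{MMR}_m$ and $\mathrm{MMR}_m^{\rm mic}$ both equal $\frac{k-1}{2}\log\frac{m}{2\pi e}+\log V_k+o(1)$, where*

$$V_k=\sup_{0<q<1}\sqrt{kq(1-q)}\int_{\bar p=q}\frac{e^{-\phi^2(p)/2}}{\prod_i\sqrt{p_i(1-p_i)}}\,dp_1\cdots dp_{k-1}<\infty.$$

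*(ii) For all $k\ge3$ and $m\ge1$, both quantities differ from $kR_m-\frac12\log m$ by at most an absolute constant. So does the worst-case regret of $S_{\rm mic}$ with numerator $(P^*)^{\otimes k}$.*

Part (ii) covers every joint growth of $k$ and $m$, including many groups of bounded size.

### C. Stratified tables and connection to network models

Consider $\ell$ independent $2\times2$ tables, all groups having size $m$. The null constrains the number of ones in each table. The alternative adds one constraint, the total number of ones in the first groups. This is the common odds ratio model, with $d_0=\ell$ and $d_1=\ell+1$.

**Theorem 6.** *For fixed $\ell\ge2$, over the whole alternative,*

$$\mathrm{MMR}_m=\frac{\ell+1}{4}\log m+O(1),\qquad\mathrm{MMR}_m^{\rm mic}\ge\frac{\ell}{2}\log(\pi m).$$

On the compact sets of Theorem 1, both quantities are $\frac12\log m+O(1)$. Over the whole alternative, each additional nuisance parameter costs $\frac14\log m$, and exact conditioning is no longer minimax. By Theorem 2, mesocanonical e-variables attain the correct order.

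These results apply directly to bipartite networks. As explained in [1], the $2\times k$ test compares a partial configuration model with an Erdős–Rényi model. By Theorem 5(ii), the microcanonical test is then minimax up to a constant however the two layers grow. In Theorem 6, the null fixes the expected degrees of $\ell$ nodes. The alternative gives them a common preference between two classes of $m$ nodes in the other layer.

## V. Conclusion

The minimax regret of a test between MEMs is governed by the alternatives that share a null fit. Away from the boundary, this gives an exact analogue of the Clarke–Barron theorem and a default prior for e-values. Near the boundary, the number of such alternatives can exceed what the dimensions suggest, and exact conditioning can discard an unbounded amount of evidence.

The constants $A$ and $\kappa$ have not been optimized and are too large for small samples. We give no rates for the $o(1)$ terms. Sharp results for nulls whose number of constraints grows with the system remain open.

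# Supplementary Materials

In bounds, $c$ and $C$ are positive constants independent of $m$, which may change between occurrences. Entropy and differential entropy are written $\mathsf H$, and mutual information is written $I$.

## S1. Proof of Theorem 1

For $\mu_0$ in a compact subset of $\mathtt M_0$, the divergence $D(\hat P_0\|P_{\mu_0})$ is at most $C|s/m-\mu_0|^2$. Its Hessian at $s/m=\mu_0$ is $\Sigma_0^{-1}$. The analogous facts hold for the maximum likelihood fit $\hat P_1$ of the alternative. The central limit theorem and bounded fourth moments therefore give, uniformly on compact subsets of $\mathtt M_1$,

$$\mathbb E_\mu\log\frac{\hat P_0(y)}{P_{\mu_0}(y)}\to\frac12\sum_i\lambda_i,\qquad\mathbb E_\mu\log\frac{\hat P_1(y)}{Q_\mu(y)}\to\frac{d_1}{2}.\tag{S1}$$

### A. The oracle

We first show that, uniformly on compact sets,

$$G(Q_\mu)=\mathbb E_\mu\log\frac{Q_\mu(y)}{\hat P_0(y)}+\frac{d_0}{2}+\sum_i\log h(\lambda_i)+o(1).\tag{S2}$$

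It suffices to let $\mu=\mu^{(m)}$ run along a sequence converging in $\mathtt M_1$. Choose a matrix $R$ such that, at the limit point, $R\Sigma_0R^\top$ is the identity and $R\,\mathrm{Cov}_{Q}(c_0)R^\top=\mathrm{diag}(\lambda_i)$. Under $Q_\mu$, the vector $Z_m=R(s-m\mu_0)/\sqrt m$ converges in law to $Z\sim N(0,\mathrm{diag}(\lambda_i))$.

*Lower bound.* Put

$$g(z)=\prod_{\lambda_i\le1}e^{z_i^2/2}\prod_{\lambda_i>1}\sqrt{\lambda_i}\,e^{z_i^2/(2\lambda_i)}\ge1.$$

Gaussian integration gives

$$\mathbb E\big[g(Z)e^{-|Z-u|^2/2}\big]=\prod_{\lambda_i\le1}e^{-(1-\lambda_i)u_i^2/2}\le1,\qquad\mathbb E\log g(Z)=\frac{d_0}2+\sum_i\log h(\lambda_i).$$

Fix $L>1$, let $g_L=\min(g,L)$, and set $T=g_L(Z_m)\,Q_\mu(y)/\hat P_0(y)$. By (1),

$$\mathbb E_{P_{\mu_0'}}T=\mathbb E_\mu\big[g_L(Z_m)\,e^{-mD(\hat P_0\|P_{\mu_0'})}\big].$$

Take any sequence of null means $\mu_0'$ and put $u_m=\sqrt m\,R(\mu_0'-\mu_0)$. Along a subsequence, either $u_m\to u$ or $|u_m|\to\infty$. In the first case, the expectation tends to $\mathbb E[g_L(Z)e^{-|Z-u|^2/2}]\le1$. In the second, it tends to zero by Pinsker's inequality. Hence $T/(1+o(1))$ is an e-variable. Letting $m\to\infty$ and then $L\to\infty$ gives "$\ge$" in (S2).

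*Upper bound.* Let $v$ be the law of the null distribution $P^{(u)}\propto P_{\mu_0}e^{u\cdot Rc_0/\sqrt m}$ when $u\sim N(0,\mathrm{diag}((\lambda_i-1)_+))$. Then

$$P^{(u)}(y)/P_{\mu_0}(y)=e^{u\cdot Z_m-a_m(u)},$$

where $a_m(u)\to|u|^2/2$, and $a_m(u)\le C|u|^2$ by Hoeffding's lemma. Jensen's inequality bounds $\log(P_0^v/P_{\mu_0})$ below by a constant. Realize $Z_m\to Z$ almost surely and apply Fatou's lemma, first in $u$ and then in $Z$:

$$\liminf\mathbb E_\mu\log\frac{P_0^v(y)}{P_{\mu_0}(y)}\ge\mathbb E_Z\log\mathbb E_ue^{u\cdot Z-|u|^2/2}=\frac12\sum_{\lambda_i>1}(\lambda_i-1-\log\lambda_i).$$

Together with (2) and (S1), this gives "$\le$" in (S2).

### B. The pseudo approximation

Let $w$ and $v$ be continuous densities with compact supports in $\mathtt M_1$ and $\mathtt M_0$. Let $\hat\mu$ be the empirical mean of $c_1$. Identity (1) for $\mathcal M_1$ gives

$$P_1^w(y)=\hat P_1(y)\int e^{-mD(\hat P_1\|Q_\mu)}w(\mu)\,d\mu .$$

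By Pinsker's inequality, $P_1^w(y)\le Cm^{-d_1/2}\hat P_1(y)$ for every $y$. Laplace's method gives, uniformly for $\hat\mu$ in compact subsets of $\mathtt M_1$,

$$P_1^w(y)=\hat P_1(y)\,(2\pi/m)^{d_1/2}\big(w(\hat\mu)\sqrt{\det\Sigma_1(\hat\mu)}+o(1)\big).$$

The analogous expansion holds for $P_0^v$.

Samples with $\hat\mu$ outside a fixed neighborhood of $\mu$ have exponentially small probability, and all logarithms involved are $O(m)$. Such samples can therefore be ignored here and in part C. From (S1) and (S2),

$$\mathrm{REG}\Big(Q_\mu;\frac{P_1^w}{P_0^v}\Big)-\frac{d_1-d_0}{2}\log\frac m{2\pi e}\;\longrightarrow\;\log\frac{\rho(\mu)\,v(\mu_0)}{w(\mu)},\tag{S3}$$

uniformly on compact sets where $w$ and $v$ are positive. By the global bound on $P_1^w$, the left side is also uniformly bounded below on any compact set where $v(\mu_0)>0$.

### C. Proof of part (i)

We use the lattice local limit theorem [18]. Let a law on $\mathcal C_0$ have mean $\mu_0$ and covariance $\Sigma$, and put $z=(s-m\mu_0)/\sqrt m$. Then

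$$m^{d_0/2}\Pr(s)=\varphi_\Sigma(z)+o(1),$$

where $\varphi_\Sigma$ is the centered Gaussian density. The error is uniform in $s\in\mathbb Z^{d_0}$. It is also uniform over laws whose atoms on $\mathcal C_0$ are bounded below, since their characteristic functions are then uniformly bounded away from modulus one outside any neighborhood of the origin of the torus.

For such laws we also have $m^{d_0/2}\Pr(s)\le Ce^{-c|z|^2}$. Indeed, one half of the sample must deviate from its mean by $|z|\sqrt m/2$, which Hoeffding's inequality controls. The other half must then hit a prescribed point, which has probability $O(m^{-d_0/2})$.

In $P_1^w(s)=\int Q_\mu(s)w(\mu)\,d\mu$, substitute $\mu_0=s/m-z/\sqrt m$. Dominated convergence gives

$$m^{d_0}P_1^w(s)=w_0(s/m)+o(1),$$

uniformly for $s/m$ in compact subsets of $\mathtt M_0$. The same argument applies to $P_0^{w_0}(s)$. Since

$$S_{\rm mic}=\frac{P_1^w(y)}{P_0^{w_0}(y)}\cdot\frac{P_0^{w_0}(s)}{P_1^w(s)},$$

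part (i) follows from (S3) with $v=w_0$.

### D. Proof of part (ii)

Let $K_\tau$ be the dilation of $K$ by a factor $\tau$ about an interior point. Dilations map slices to slices, and $\rho$ is continuous and positive. Hence $V(K_\tau)\to V(K)$ as $\tau\to1$.

For the upper bound, take $\tau>1$ close to one and a continuous $\chi$ with $\mathbf 1_K\le\chi\le\mathbf 1_{K_\tau}$. With $w\propto\rho\chi$, we have $\rho w_0/w=\int\rho\chi\,d\nu\le V(K_\tau)$ on $K$. Apply part (i) and let $\tau\downarrow1$ slowly.

For the lower bound, take $\tau<1$, $\varepsilon\in(0,1)$, and a continuous $\chi$ with $\mathbf 1_{K_\tau}\le\chi\le\mathbf 1_K$. The set of $\mu_0$ where $\int\rho\chi\,d\nu>(1-\varepsilon)V(K_\tau)$ is open and nonempty. Let $\beta\ge0$ be a nonzero continuous function supported in it, and set $w\propto\rho\chi\beta(\mu_0)$. Choose a continuous, compactly supported density $v\ge(1-\varepsilon)w_0$ that is positive on the projection of $K$.

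On $\{w>0\}$ we have $\rho v/w\ge(1-\varepsilon)^2V(K_\tau)$. By (2), every e-variable $S$ satisfies

$$\sup_{\mu\in K}\mathrm{REG}(Q_\mu;S)\ge\int\mathrm{REG}(Q_\mu;S)\,w\,d\mu\ge\int\mathrm{REG}\Big(Q_\mu;\frac{P_1^w}{P_0^v}\Big)w\,d\mu .$$

Apply Fatou's lemma to (S3), then let $\varepsilon\downarrow0$ and $\tau\uparrow1$. ∎

## S2. Proof of Theorem 2

Put $d=d_0+1$ and $B=e^5(2N)^d/d!$, so that $AB=6e^5(8N^{5/2})^d\le e^\kappa$. Let $\mathrm{kl}(a\|b)=a\log(a/b)-a+b$. The inequality $\log u\le u-1$ gives

$$\mathrm{kl}(r^2\|t^2)\le(r-t)^2(1+2r/t).\tag{S4}$$

**Lemma.**

*(a) For every $P\in\mathcal M_0$, $\ \sum_j\max_{y:J(y)=j}P(y)/\hat P_0(y)\le A$, the sum being over nonempty cells.*

*(b) For every cell $j$ there is a prior $v_j$ with $P_0^{v_j}(y)\ge\hat P_0(y)/B$ throughout the cell.*

*Proof.* For $P\in\overline{\mathcal M}_0$, write $a(P)=(NmP(c_0=c))_{c}$. Let $\mathcal L\subset\mathbb R^N$ be the set of vectors $\log(t\,a(P))$ with $t>0$ and $P\in\mathcal M_0$. It is an affine space of dimension $d$, and each $u\in\mathcal L$ determines a null distribution $P^{[u]}$.

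If $j(P)=j$, then $a(P)$ is a limit of vectors $e^u$ with $u\in\mathcal L$ and

$$j_c<e^{u_c/2}<j_c+1\quad\text{for all }c.\tag{S5}$$

To see this, take $(1+\varepsilon)a(P')$ with $\varepsilon$ small and $P'\in\mathcal M_0$ sufficiently close to $P$.

(a) Let $\delta_j=\min_{J(y)=j}mD(\hat P_0\|P)$, and let $r\ge1$ be an integer. Since $D\ge d_H^2$, a cell with $\delta_j<r^2$ contains a sample satisfying $|\sqrt{a_c(\hat P_0)}-\sqrt{a_c(P)}|<r\sqrt N$ for all $c$.

Consider the hyperplanes $u_c=2\log i$ in $\mathcal L$, where $i$ is a positive integer with $|i-\sqrt{a_c(P)}|<r\sqrt N$. Their number $M$ is at most $N(2r\sqrt N+1)$. By (S5), distinct cells with $\delta_j<r^2$ give points in distinct regions of this arrangement. There are at most $\sum_{i\le d}\binom Mi\le(M+1)^d\le(4rN^{3/2})^d$ regions. Using $r^d\le d!\,e^r$,

$$\sum_je^{-\delta_j}\le\sum_{r\ge1}(4rN^{3/2})^de^{-(r-1)^2}\le d!\,(4N^{3/2})^d\sum_{r\ge1}e^{r-(r-1)^2}\le A.$$

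By (1), this is the claim.

(b) Consider the polyhedron

$$U=\{u\in\mathcal L:\ 2\log j_c\le u_c\le2\log(j_c+1)\text{ for all }c\},$$

with no lower bound where $j_c=0$. All coordinates are bounded above, so $U$ contains no line and its recession directions are nonpositive. Every $u\in U$ therefore satisfies $u\le\sum_i\alpha_iu^{(i)}$ coordinatewise, for some convex combination of vertices. There are at most $\binom{2N}{d}\le(2N)^d/d!$ vertices.

If $j_c\ge1$, then (S4) gives $\mathrm{kl}(e^{u_c}\|e^{u_c^{(i)}})\le5$ for every $i$. If $j_c=0$, then

$$\sum_i\alpha_i\,\mathrm{kl}(e^{u_c}\|e^{u_c^{(i)}})\le e^{u_c}\Big(u_c-\sum_i\alpha_iu_c^{(i)}\Big)+1\le1.$$

So some vertex satisfies $\sum_c\mathrm{kl}(e^{u_c}\|e^{u_c^{(i)}})\le5N$. There are finitely many vertices, so by (S5) the same holds with $a(\hat P_0)$ in place of $e^u$, for any sample in the cell.

Rescaling the second argument to total mass $Nm$ can only decrease this sum, and turns it into $NmD(\hat P_0\|P^{[u^{(i)}]})$. By (1), $P^{[u^{(i)}]}(y)\ge e^{-5}\hat P_0(y)$. Take $v_j$ uniform on the vertices. ∎

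Part (a) shows that $S_{\rm mes}$ is an e-variable. By part (b), every e-variable satisfies $\sum_{J(y)=j}\hat P_0(y)S(y)\le B$ for every cell. Hence

$$S(y)\le B\,q(y\mid J)/\hat P_0(y)\tag{S6}$$

for some distribution $q$ that charges every cell.

Put $\Gamma(Q)=\mathbb E_Q\log[Q(y\mid J)/\hat P_0(y)]$. Using $S_{\rm mes}$ for the lower bound, and (S6) with Gibbs' inequality for the upper bound,

$$\Gamma(Q)-\log A\le G(Q)\le\Gamma(Q)+\log B.$$

This proves (i). It also gives, for every numerator $\bar P_1$ and every e-variable $S$,

$$\mathrm{REG}(Q;S_{\rm mes})\le\mathbb E_Q\log\frac{Q(y\mid J)}{\bar P_1(y\mid J)}+\kappa,\qquad\mathrm{REG}(Q;S)\ge\mathbb E_Q\log\frac{Q(y\mid J)}{q(y\mid J)}-\kappa.$$

Since $q$ does not depend on $Q$, part (ii) follows. ∎

## S3. Proof of Theorem 3

Constants in this section depend only on $|\mathcal X|$ and $L$. Define

$$\mathrm{box}(Q)=\big(\lfloor\sqrt{mQ(x)}\rfloor\big)_{x\in\mathcal X},\qquad\mathcal B_j=\{\mathrm{box}(Q):Q\in\mathcal Q,\ j(\Pi Q)=j\},\qquad n_*=\max_j|\mathcal B_j|.$$

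Hellinger distance is Euclidean in square-root coordinates. Between null distributions, it equals the distance between their laws of $c_0$. A ball of radius $m^{-1/2}$ therefore meets boundedly many boxes and null labels. Conversely, the distributions with a given box or label are covered by boundedly many such balls. Thus $\log n_*=\log\mathcal N_m+O(1)$, and by Theorem 2 it suffices to compare $\log n_*$ with the conditional redundancy.

Let $\gamma(z)\propto e^{-\|z\|_1}$ be a probability mass function on the integer lattice of the relevant dimension. The empirical distribution $\hat Q$ satisfies $m\,\mathbb E_Qd_H^2(\hat Q,Q)\le|\mathcal X|$, by comparison with $\chi^2$. This proves the last sentence of the theorem. Together with the hypothesis, it also gives

$$\mathbb E_Q[-\log\gamma(J-j(\Pi Q))]\le C,\qquad\mathbb E_Q[-\log\gamma(\mathrm{box}(Q)-\mathrm{box}(\hat Q))]\le C.\tag{S7}$$

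*Upper bound.* For a box $b$, let $Q^b(x)\propto(b_x+1)^2$. By (S4) and rescaling, $mD(Q\|Q^b)\le3|\mathcal X|$ when $b=\mathrm{box}(Q)$. On cell $j$, the function

$$q(y\mid j)=\frac1{n_*}\sum_{j'}\gamma(j-j')\sum_{b\in\mathcal B_{j'}}Q^b(y)$$

has total mass at most one. Keep only the term with $j'=j(\Pi Q)$ and $b=\mathrm{box}(Q)$. By (S7),

$$\mathbb E_Q\log\frac{Q(y\mid J)}{q(y\mid J)}\le\mathsf H_Q(J)+\log n_*+C.$$

Gibbs' inequality and (S7) give $\mathsf H_Q(J)\le C$.

*Lower bound.* Choose $n_*$ members of $\mathcal Q$ with the same label $j(\Pi Q)$ and distinct boxes, and let $\Theta$ be uniform on them. For any numerator, the average conditional redundancy is at least

$$I(\Theta;y\mid J)\ge\log n_*-\mathsf H(J)-\mathsf H(\Theta\mid y).$$

Both entropies are bounded by Gibbs' inequality and (S7). ∎

## S4. Proofs of Theorems 4 and 5

### A. Two general bounds

Let $n=km$, let $Q_p$ be the alternative with probabilities $p$, and let $P_q$ be the null with success probability $q$. For one observation, the expectation of $Q_p/P_{\bar p}$ under $P_q$ is

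$$\prod_i\Big(\frac{qp_i}{\bar p}+\frac{(1-q)(1-p_i)}{1-\bar p}\Big)\le1,$$

because the factors have arithmetic mean one. By (2), $G(Q_p)=m\sum_iD(p_i\|\bar p)$, as in [9].

We may work on the closed cube. Indeed, the regret of a positive e-variable is continuous there, and any other e-variable has infinite regret in the interior.

Since $D_m(Q_p\|P_q)=G(Q_p)+nD(\bar p\|q)$, inequality (2) gives, for every prior $w$ and every $q\in(0,1)$,

$$\mathrm{MMR}_m\ge I_w(p;y)-\mathbb E_w[nD(\bar p\|q)].\tag{S8}$$

Let $j_i$ be the number of ones in group $i$, and let $\hat p_i=j_i/m$. Put $b_m(j)=\binom mj(j/m)^j(1-j/m)^{m-j}$. Stirling's formula gives

$$b_m(j)\le\frac{C}{\sqrt{1+\min(j,m-j)}},\qquad0\le\frac1{b_m(j)}-\sqrt{\frac{2\pi j(m-j)}{m}}\le C.\tag{S9}$$

For a positive function $f$ of the table, let $T=f\,\hat P_1(y)/\hat P_0(y)$. Its average over the level set of $s$ is

$$U(s)=\frac{1}{b_n(s)}\sum_{j_1+\dots+j_k=s}f\prod_ib_m(j_i).$$

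Then $T/U(s)$ is the microcanonical approximation with numerator proportional to $f\hat P_1(y)$. Its regret at $p$ is at most

$$\log\max_sU(s)-\Delta(p)-\mathbb E_p\log f,\tag{S10}$$

where

$$\Delta(p)=\mathbb E_p\Big[\sum_imD(\hat p_i\|p_i)-nD(s/n\|\bar p)\Big].$$

Convexity of $D$ gives $\Delta\ge0$. Comparison with $\chi^2$ gives

$$\mathbb E_p[nD(s/n\|\bar p)]\le\lambda=1-\phi^2(p).\tag{S11}$$

### B. Theorem 4, upper bound

Fix $\varepsilon\in(0,1)$. Put $L=\log m$ and $t=s-m$, and let $z$ be the smallest of the four entries of the table. Define two events:

- $\mathcal A$: the two entries on one of the diagonals both lie in $[L,m/L]$;
- $\mathcal B$: $z>L(1+t^2)$.

Take $f=e^{-\mathbf 1_{\mathcal A}}\varepsilon^{\mathbf 1_{\mathcal B}}$.

First, $\sup_pQ_p(\mathcal B)\to0$. Put $\sigma^2=mp_1(1-p_1)$. Since $\mathbb Ez\le2\sigma^2$, the event $z>\sqrt L\sigma^2$ has probability at most $2/\sqrt L$. On the rest of $\mathcal B$ we have $1+t^2<\sigma^2/\sqrt L$. This leaves at most $3\sigma L^{-1/4}$ values of $t$, each of probability at most $C/\sigma$.

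Second, $Q_p(\mathcal A)\le\Delta(p)+o(1)$ uniformly in $p$. Since $\Delta\ge0$, it suffices to consider sequences along which $Q_p(\mathcal A)$ stays away from zero. After passing to a subsequence and possibly exchanging the groups, $p_1$ and $1-p_2$ tend to zero, while $mp_1$ and $m(1-p_2)$ tend to infinity. The central limit theorem and Fatou's lemma give $\liminf\mathbb E[mD(\hat p_i\|p_i)]\ge1/2$ for both groups. Also $\lambda\to0$. By (S11), $\liminf\Delta\ge1$.

It remains to bound $U$. By symmetry, assume $t\ge0$ and write $(j_1,j_2)=(i+t,m-i)$. Exchanging the groups sends $i$ to $m-t-i$. The sum defining $U$ is thus at most twice its part with $i\le(m-t)/2$. On this part $z=i$, and

$$b_m(j_1)b_m(j_2)\le\frac{C}{\sqrt{1+i}}\Big(\frac1{\sqrt{1+i+t}}+\frac1{\sqrt{1+m-t}}\Big).$$

The terms with $i<L(1+t)$ or $i>m/(2L)$ therefore contribute $O(\log L)$.

For the other terms $\mathcal A$ holds, and (S9) gives $b_m(j_1)b_m(j_2)\le(1+o(1))/(2\pi i)$. Those outside $\mathcal B$ satisfy

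$$L(1+t)\le i\le\min\{L(1+t)^2,\ m\}.$$

The ratio of these endpoints is at most $\min\{1+t,\,m/(1+t)\}\le\sqrt m$, so $\sum1/i\le\frac12\log m+1$ over this range. The terms in $\mathcal B$ carry a factor $\varepsilon$. Since $1/b_{2m}(s)\le\sqrt{\pi m}+C$,

$$\max_sU(s)\le\sqrt{\pi m}\cdot\frac{2}{2\pi e}\Big(\frac12+\varepsilon+o(1)\Big)\log m=(1+2\varepsilon+o(1))\frac{\sqrt m\,\log m}{2e\sqrt\pi}.$$

Apply (S10) and let $\varepsilon\downarrow0$.

### C. Theorem 4, lower bound

Again let $L=\log m$. Draw $a$ log-uniformly from $[L/\sqrt m,\,1/L]$. Independently, draw $\zeta\sim N(0,\frac12)$ conditioned on $|\zeta|\le\sqrt L$. Put $a'=a+\zeta/\sqrt m$, so that $a'/a\to1$ uniformly. A fair coin $\xi$ chooses between $p=(a,1-a')$ and $p=(1-a,a')$.

Under this prior, $nD(\bar p\|\frac12)=(1+o(1))\zeta^2$, whose expectation tends to $\frac12$. The coin can be recovered from $y$ with vanishing error probability, so $I(\xi;y)\to\log2$.

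Put $r=2\sqrt{ma}$ and $r'=2\sqrt{ma'}$. The map $(\log a,\zeta)\mapsto(r,r')$ has Jacobian $\sqrt{ma/a'}$. Hence

$$\mathsf H(r,r')=\log(\tfrac12\log m)+\tfrac12\log(\pi e)+\tfrac12\log m+o(1).$$

For $X\sim\mathrm{Bin}(m,a)$, we have $\mathbb E(2\sqrt X-r)^2\to1$ uniformly over the prior's range. This follows from the central limit theorem and domination by $4(X-ma)^2/(ma)$, which is bounded in $L^2$. The same holds for $r'$. The Gaussian maximum entropy bound then gives $\mathsf H(r,r'\mid y,\xi)\le\log(2\pi e)+o(1)$.

Now use $I(p;y)=I(\xi;y)+I(r,r';y\mid\xi)$ in (S8), with $q=\frac12$:

$$\mathrm{MMR}_m\ge\log2+\log(\tfrac12\log m)+\tfrac12\log(\pi em)-\log(2\pi e)-\tfrac12-o(1).$$

The right side equals $\frac12\log m+\log\log m-\log(2e\sqrt\pi)-o(1)$. ∎

### D. Theorem 5(i)

Take $c'$ to be the first $k-1$ coordinates. Then $\Sigma_0=k\bar p(1-\bar p)$, $\det\Sigma_1=\prod_ip_i(1-p_i)$ and $h(\lambda)=e^{-\phi^2/2}$. Theorem 1 on $[\delta,1-\delta]^k$ and monotone convergence give the lower bound.

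We use Young's inequality in the form

$$\|g_1*\cdots*g_k\|_\infty\le\prod_{i\le3}\|g_i\|_{3/2}\prod_{i>3}\|g_i\|_1.\tag{S12}$$

The arcsine density lies in $L^{3/2}$, so $V_k<\infty$.

For the upper bound we give extra weight to the boundary, as in [5]. Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to one on $[2\delta,1-2\delta]^k$ and to zero outside $[\delta,1-\delta]^k$. Take

$$f(\hat p)=\exp\big(-\tfrac12\chi(\hat p)\,(k-1+\phi^2(\hat p))\big)\le1.$$

By uniform continuity, $\mathbb E_p\log f(\hat p)\to\log f(p)$ uniformly. By (S1), $\Delta(p)\to\frac12(k-1+\phi^2)$ uniformly on $[\delta,1-\delta]^k$. Elsewhere $\Delta(p)\ge0=-\log f(p)$. The last two terms of (S10) therefore total at most $o(1)$.

By (S9), tables with $\hat p\in[2\delta,1-2\delta]^k$ contribute to $U(s)$ at most a Riemann sum of size

$$(m/2\pi e)^{(k-1)/2}\,(V_k+o(1)),$$

uniformly in $s$.

For the other tables, (S9) gives $\|b_m\|_1\le Cm^{1/2}$ and $\|b_m\|_{3/2}\le Cm^{1/6}$. The restriction of $b_m$ to indices within $2\delta m$ of an endpoint has $3/2$-norm at most $C(1+\delta m)^{1/6}$. By (S12) and a union bound over the groups, these tables contribute at most $C_k\delta^{1/6}m^{(k-1)/2}$ for large $m$. Let $\delta\downarrow0$. ∎

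### E. Theorem 5(ii)

All constants here are absolute. We use three published results.

- There is a prior $W$ with mixture $P^*$ such that $D_m(\mathrm{Ber}(p)\|P^*)\le R_m$ for all $p$, with equality $W$-almost surely [19].
- $R_m=\frac12\log m+O(1)$ [5].
- If an integer-valued variable has largest atom $\eta<1$, a sum of $r$ independent copies has largest atom at most $C\eta/\sqrt{r(1-\eta)}$ [20].

Write $p=\sin^2\alpha$, and call $\alpha\in[0,\pi/2]$ the angle of $p$. Hellinger distance is equivalent to distance between angles. Suppose $[0,\pi/2]$ is divided into $\lceil\sqrt M\rceil$ equal intervals. By (S4), $MD(p\|q)\le C$ whenever the angle of $q$ is the midpoint of the interval containing the angle of $p$.

*Upper bound.* Take $M=m$. Let $F$ be an interval with $W(F)>0$, and let $W_F$ be the prior conditioned on $F$. Since $P^*$ dominates $W(F)$ times the mixture under $W_F$,

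$$R_m\le-\log W(F)+I_{W_F}(p;y)\le-\log W(F)+C.$$

Hence $W(F)\le C/\sqrt m$. Using $D\ge d_H^2$ and summing over the intervals, the number of ones has distribution

$$P^*(j)=b_m(j)\int e^{-mD(j/m\|p)}\,dW(p)\le Cb_m(j)/\sqrt m.$$

By (S12), a sum of three independent such counts has largest atom $\eta_m\le C/m$. Moreover $\eta_m<1$ for every $m$, because $P^*$ has full support. So $1-\eta_m\ge c$.

For $\bar P_1=(P^*)^{\otimes k}$, the third result above, applied to $\lfloor k/3\rfloor$ triples, gives $\bar P_1(s)\le C/(m\sqrt k)$. Therefore

$$S_{\rm mic}=\frac{\bar P_1(y)}{\hat P_0(y)}\cdot\frac{b_n(s)}{\bar P_1(s)}\ge c\sqrt m\;\frac{\bar P_1(y)}{\hat P_0(y)}.$$

By (S11), its regret is at most $kR_m+1-\log(c\sqrt m)$.

*Lower bound.* Under $W^{\otimes k}$, the average $\bar p$ has some mean $q_0$ and variance at most $q_0(1-q_0)/k$. So $\mathbb E\,d_H^2(\bar p,q_0)\le1/k$. With probability at least $\frac12$, the angle of $\bar p$ thus lies in a fixed interval of length $C/\sqrt k$.

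Take $M=n$. One of the resulting intervals contains the angle of $\bar p$ with probability at least $c/\sqrt m$. Let $w$ be $W^{\otimes k}$ conditioned on this event. Then

$$I_w(p;y)=kR_m-D_m(P_1^w\|\bar P_1)\ge kR_m-\log(\sqrt m/c).$$

Apply (S8), taking the angle of $q$ to be the midpoint of that interval. ∎

## S5. Proof of Theorem 6

*Microcanonical bound.* In every table, let the two success probabilities tend to $1$ and $0$. The sample becomes a deterministic $y^*$, and the product of the oracle e-variables of the separate tables has e-power tending to $\ell\log4^m$. Every microcanonical e-variable satisfies

$$S(y^*)\le\binom{2m}{m}^{\ell}\le\big(4^m/\sqrt{\pi m}\big)^\ell,$$

which proves the bound.

*Reduction to Theorem 3.* The map $\Pi$ takes marginals, averages them in pairs, and forms a product. Squared Hellinger distance contracts under marginalization, is jointly convex, and is subadditive over products. Hence $\Pi$ is Lipschitz, and it suffices to show $\mathcal N_m\asymp m^{(\ell+1)/4}$. By symmetry, we may assume that the common log odds ratio $\psi$ is nonnegative.

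*Coordinates.* In one table, write

$$1-p_1=\sin^2\alpha,\qquad p_2=\sin^2\alpha',\qquad\sigma=\alpha+\alpha',\qquad\delta=\alpha'-\alpha.$$

The odds ratio condition $\tan\alpha\tan\alpha'=e^{-\psi/2}$ becomes

$$\cos\sigma=\cos\omega\,\cos\delta,\qquad\text{where }\cos\omega=\tanh(\psi/4).$$

The alternatives are thus indexed by $(\omega,\delta_1,\dots,\delta_\ell)\in(0,\frac\pi2]\times(-\frac\pi2,\frac\pi2)^\ell$. Hellinger distance is equivalent to Euclidean distance in $(\sigma_i,\delta_i)_{i\le\ell}$. We have $\max(\omega,|\delta|)\le\sigma\le\frac\pi2$ and

$$\partial_\omega\sigma=\frac{\sin\omega\cos\delta}{\sin\sigma},\qquad\partial_\delta\sigma=\frac{\cos\omega\sin\delta}{\sin\sigma}.$$

Both derivatives are at most one in absolute value, so the parametrization is Lipschitz.

On the null, Hellinger distance is equivalent to Euclidean distance in the coordinates $\beta=\arcsin(2\bar p-1)$ of the separate tables. Here $\sin\beta=\sin\sigma\sin\delta$. Thus $\cos^2\beta\le\cos^2\sigma+\cos^2\delta\le2\cos^2\delta$, and $\cos\beta\,\partial_\delta\beta\ge\sin\sigma\cos\delta$. It follows that

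$$\partial_\delta\beta\ge\frac{\sin\sigma}{\sqrt2}\ge c\max(\omega,|\delta|).\tag{S13}$$

*Upper bound.* Fix a tube, and round $\omega$ up to the grid $\omega_r=\pi r/(2\lceil\sqrt m\rceil)$, $1\le r\le\lceil\sqrt m\rceil$. This moves each alternative and its projection by $O(m^{-1/2})$. Each $\beta_i$ therefore remains in a fixed interval of length $O(m^{-1/2})$.

For given $r$, (S13) confines each $\delta_i$ to an interval of length $O(\min\{1/r,\,m^{-1/4}\})$. Since $\ell\ge2$,

$$\mathcal N_m\le C\sum_{r\ge1}\min\{\sqrt m/r,\ m^{1/4}\}^{\ell}\le Cm^{(\ell+1)/4}.$$

*Lower bound.* Take $\eta=c\,m^{-1/4}$ with $c$ small, and consider $\omega\in[\eta,2\eta]$ and $|\delta_i|\le\eta$. Then $|\beta_i|\le C\eta^2$, so all these alternatives lie in the tube of the uniform null. On this set $\partial_\omega\sigma$ is bounded below, so the parametrization is bi-Lipschitz with constants independent of $m$. Covering the set requires at least a constant times $(\eta\sqrt m)^{\ell+1}\asymp m^{(\ell+1)/4}$ balls of radius $m^{-1/2}$. ∎
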